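# Few-Shot Transfer with Pretrained Classifiers, Without Assuming Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

The features of an ordinary classifier can often be used to recognize new classes from very few examples. Existing bounds explain this under the assumption that the trained network exhibits neural collapse. We derive both collapse and transfer from the training objective itself. Consider any network with a linear softmax head, trained on $l$ random classes with at least two samples each. Let $F$ be the amount by which its cross-entropy free energy exceeds $l\log l$. We prove that its normalized features collapse on unseen classes, and that the $k$-way nearest class-center error is $\tilde O((F+k)/l)$ for every number of shots. We then bound $F$ for deep ReLU networks at the equilibrium of Langevin training with small weight decay. If some network with $s$ parameters computes a code for class identity, then the trained network has transfer error $\tilde O((s+k)/l)$ at fixed depth. With one shared bias per layer, this holds at all sufficiently large polynomial widths. The rate $s/l$ is optimal up to logarithmic factors among all few-shot learning algorithms.

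## 1 Introduction

A common way to solve a classification problem with few labels is to train a deep network on another problem with many classes, remove its last layer, and classify by the nearest class center in feature space. Simple methods built on such pretrained classifiers perform about as well as algorithms designed for few-shot learning (Tian et al., 2020; Dhillon et al., 2020).

The pretraining loss gives no obvious reason for this. It has no term that concerns new classes, and it can be made small whenever the source classes are linearly separable. A network could represent each class by a dozen unrelated feature vectors, solve the source task perfectly, and fail at one-shot learning.

Galanti, György and Hutter (2022a,b) proposed an explanation based on neural collapse, the tendency of same-class features to concentrate (Papyan et al., 2020). They model the classes as independent draws from a fixed distribution. They show that a feature map transfers *if* it is collapsed on the training data and its norm is small relative to the distances between class means. Their analysis leaves open why training should return such a map.

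**Contributions.** We answer this question for noisy training, in the same model.

1. For every architecture and training algorithm, the free energy of the ordinary cross-entropy loss bounds the few-shot error on new classes. It also bounds the within-class variance, both on the training data and on new classes (Theorem 1). The free energy is the functional that Langevin training minimizes.
2. For deep ReLU networks, the equilibrium of Langevin training transfers whenever *some* small network approximately collapses the source classes (Theorem 2). The algorithm does not know this network, and we assume no geometric property of the trained one. Two samples per source class suffice.
3. No special-purpose algorithm improves the resulting worst-case rate $s/l$ by more than logarithmic factors (Proposition 3).

The mechanism is the cost of memorizing labels. A classifier chosen before seeing the data labels $l$ random classes correctly with probability at most $l^{-l}$. It comes close to this value only if it gives the samples of a random class a common label and uses all labels about equally often. Such a classifier is a hash function of class identity, and it remains one on classes it has never seen. Every training procedure must therefore pay about $l\log l$ nats, and a procedure that pays little more must have learned such a hash function. Most of our work goes into passing from labels to feature geometry, and into showing that ReLU networks attain the cost $l\log l+o(l)$.

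### 1.1 Related Work

**Bounds for few-shot transfer.** The closest work is that of Galanti et al. (2022b), which we compare with ours in Section 4. Luthra et al. (2026) give sharper bounds for a fixed representation in terms of directional variances of the target classes. Yoo et al. (2026) study unseen classes after one gradient step in a two-layer network. Wang et al. (2021) bound an episodic loss by the pretraining loss, using a base learner that applies only to source classes. The meta-learning literature analyzes algorithms that receive a collection of tasks (Baxter, 2000; Pentina and Lampert, 2014; Aliakbarpour et al., 2024; Fukuchi et al., 2026). We are not aware of an earlier few-shot guarantee for cross-entropy pretraining of deep networks that derives the required geometry on unseen classes.

**Emergence of neural collapse.** Collapse on the training set has been proved for unconstrained features (Zhu et al., 2021) and for certain regularized deep networks (Súkeník et al., 2025). Hui et al. (2022) show that it need not extend to test data.

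**Randomized learning.** Our change-of-measure step is standard in PAC-Bayesian theory (McAllester, 1999; Catoni, 2007). Buzaglo et al. (2024) prove that random interpolating networks generalize when a narrow teacher exists; see also Vaintrob and Hänni (2026). We borrow their idea of embedding a narrow network in a wide one and silencing the other units. Those results concern new samples from a fixed task. Here the independent observations are the $l$ classes, and a complexity term of size $l\log l$ would make the usual bounds vacuous. Our argument cancels that term exactly.

### 1.2 Notation

We write $[l]=\{1,\dots,l\}$, $t_+=\max\{t,0\}$, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{Avg}$ for an average. For a distribution or finite sample $P$, let $\mu_f(P)=\mathbb E_{x\sim P}f(x)$ and $\operatorname{Var}_f(P)=\mathbb E_{x\sim P}\|f(x)-\mu_f(P)\|^2$. The letter $C$ denotes an absolute constant that may change between occurrences, and $\tilde O$ hides logarithmic factors. All maps are assumed measurable.

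## 2 Problem Setup

Let $\mathcal D$ be a distribution over class-conditional distributions on a set $\mathcal X$. The source task consists of $l\ge2$ classes drawn independently from $\mathcal D$. From class $c$ we observe $m\ge2$ independent samples $\tilde S_c=\{x_{ci}\}_{i=1}^m$, and $\tilde S$ denotes the whole source sample.

A classifier consists of a feature map $f:\mathcal X\to\mathbb R^p$ and a head $W\in\mathbb R^{l\times p}$ with rows $w_c$. Its predictions and training loss are
$$
h_c(x)=\frac{e^{w_c\cdot f(x)}}{\sum_{c'}e^{w_{c'}\cdot f(x)}},\qquad
\mathcal R(f,W)=-\frac\beta m\sum_{c=1}^l\sum_{i=1}^m\log h_c(x_{ci}).
$$
The inverse temperature $\beta$ is the total weight of one class. The choice $\beta=m$ gives the usual negative log-likelihood.

A target task consists of $k\ge 2$ fresh classes from $\mathcal D$, with a sample $S_c$ of $n\ge1$ points from each. Following common practice (Tian et al., 2020), we normalize the features before transfer. Set $\bar f=f/\|f\|$, with $\bar f=0$ where $f=0$. The nearest class-center rule assigns a query $x$ to
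$$
\arg\min_{c\in[k]}\|\bar f(x)-\mu_{\bar f}(S_c)\|.
$$
The *transfer error* $\mathcal L_{k,n}(f)$ is the probability that this rule misclassifies a fresh query from a uniformly chosen target class. The probability is over the target classes, their samples and the query. Ties count as errors.

**Priors.** A prior $\pi$ is a distribution over $(f,W)$ that does not depend on the data. We require that the entries of $W$ be i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $f$. In Theorem 1 the law of $f$ is arbitrary.

**Network architectures.** In Theorem 2, $\mathcal X$ lies in the unit ball of $\mathbb R^d$, and $f=z^q$ is a fully connected ReLU network:
$$
z^0=(x,1),\qquad z^j=(A^jz^{j-1}+\mathbf b^j)_+\in\mathbb R^{d_j},\qquad d_q=p.
$$
Neurons in the same layer may share a bias, and $N$ is the number of distinct bias parameters. Thus $N=\sum_jd_j$ without sharing, and $N=q$ with one bias per layer. The prior makes all parameters i.i.d. $\mathcal N(0,\sigma^2)$.

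## 3 Neural Collapse and Free Energy

**Collapse and separation.** We measure within-class variability on the training data and on new classes by
$$
\hat v(f)=\operatorname{Avg}_{c\in[l]}\operatorname{Var}_{\bar f}(\tilde S_c),\qquad
v(f)=\mathbb E_{P\sim\mathcal D}\operatorname{Var}_{\bar f}(P).
$$
Both vanish for a constant map, so we also need a measure of separation. Throughout, $(x,x')$ denotes two independent samples from one fresh class $P\sim\mathcal D$. With $r=1/(32\log l)$, define
$$
\rho_k(f)=\sup_{\|z_1\|,\dots,\|z_k\|\le1}\Pr\Big[\min_{j\in[k]}\|\bar f(x)-z_j\|<r\Big].
$$
This is the largest fraction of the population that $k$ balls of radius $r$ can cover.

A misclassified query is either at distance at least $r$ from its own center, or at distance less than $r$ from another center. Its expected squared distance to its own center is $(1+1/n)v(f)$, and the other centers are independent of it. Markov's inequality therefore gives
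$$
\mathcal L_{k,n}(f)\le 2v(f)/r^2+\rho_k(f).\tag{1}
$$

**Free energy.** Given $\tilde S$, a randomized training algorithm produces a distribution $Q$ over classifiers. Its *excess free energy* is
$$
F(Q)=\mathbb E_Q\mathcal R+\operatorname{KL}(Q\|\pi)-l\log l.
$$
This quantity depends on $\mathcal D$ only through the training set. It is minimized by the Gibbs distribution $dQ^*\propto e^{-\mathcal R}d\pi$, and
$$
F(Q)=F(Q^*)+\operatorname{KL}(Q\|Q^*),\qquad F(Q^*)=-\log\mathbb E_\pi e^{-\mathcal R}-l\log l.\tag{2}
$$
For a Gaussian prior on the parameters $\theta$, the law $Q^*$ is the equilibrium of
$$
d\theta=-\nabla\Big(\mathcal R(\theta)+\frac{\|\theta\|^2}{2\sigma^2}\Big)dt+\sqrt2\,dB_t,
$$
which is noisy gradient descent on the cross-entropy loss with weight decay. For smooth losses, the law of $\theta$ follows the Wasserstein gradient flow of $F$ (Jordan et al., 1998).

## 4 Transfer Bounds for Cross-Entropy Pretraining

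For inputs in the unit ball, and up to logarithmic factors, the main bound of Galanti et al. (2022b) has the form
$$
k\cdot\mathrm{CDNV}(f)+\frac{k\sqrt q\,\lceil\mathcal C(f)\rceil}{\Lambda(f)}\Big(\frac{n^2}{\sqrt m}+\frac1{\sqrt l}\Big).
$$
Here $\mathrm{CDNV}(f)$ is the average ratio of within-class variance to squared distance between class means. The quantity $\mathcal C(f)$ is the product of the Frobenius norms of the layers, and $\Lambda(f)$ is the smallest distance between class means. All three are properties of the trained network. Our first theorem replaces them by the objective that training minimizes.

**Theorem 1.** *Let $\beta>1$ and $\delta\in(0,1)$, and fix any $\mathcal D$ and any prior. Put*
$$
\varepsilon(Q)=\frac{F(Q)+\log(2/\delta)+1}{l\,\min\{1,\beta-1\}}.
$$
*With probability at least $1-\delta$ over $\tilde S$, simultaneously for all $Q$, $k$ and $n$,*
$$
\mathbb E_Q[v(f)+\hat v(f)]\le C(\log l)^2\varepsilon(Q),\qquad
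\mathbb E_Q\,\rho_k(f)\le C\varepsilon(Q)+\frac{Ck\log l}{l},
$$
*and*
$$
\mathbb E_Q\,\mathcal L_{k,n}(f)\le C(\log l)^4\varepsilon(Q)+\frac{Ck\log l}{l}.
$$

The bound has no explicit dependence on the architecture, the feature dimension, $m$ or $n$. It says that Langevin training on a single classification task descends an upper bound on the few-shot error for unseen classes.

The condition $\beta>1$ is needed. If $\beta\le1$, take a prior with $f\equiv0$ and $Q=\pi$. Then $F(Q)=(\beta-1)l\log l\le0$, although nothing has been learned.

We next show that $F$ is small at equilibrium. Some assumption on the data is necessary, and ours is that a small network can approximately identify the classes.

A *reference network* is a fully connected ReLU network $g$ with an affine output layer, together with centers $\mu_1,\dots,\mu_l$ at pairwise distance at least $1$. Both may depend on $\tilde S$. We use the following quantities:

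- $s$ is the number of parameters of $g$;
- $\Delta\ge1$ bounds all $\|\mu_c\|$ and $\|g(x_{ci})\|$;
- $M\ge1$ bounds the absolute values of the parameters of $g$ and of its hidden activations on $\tilde S$;
- $V=\operatorname{Avg}_{c,i}\min\{1,\|g(x_{ci})-\mu_c\|^2\}$ is its distance from collapse.

For example, divide any feature map by its smallest class-mean distance and use the class means as centers. If the class-mean distances are comparable, then $V$ is at most a constant times the CDNV of that map. Because of the truncation, corrupting a fraction of the labels increases $V$ by at most that fraction.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Consider the ReLU architecture of Section 2. Let $\beta\ge2$, $\delta\in(0,1)$ and $L=\log(\beta lm\sum_jd_j)$. With probability at least $1-\delta$, for all $Q$, $k$, $n$, and every reference network with at most $q-3$ affine layers that satisfies*
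$$
\min_{j<q}d_j\ge\operatorname{width}(g)+L^C\Delta,\qquad \sigma\ge(Ml)^C,\tag{3}
$$
*we have*
$$
\mathbb E_Q\,\mathcal L_{k,n}(f)\le L^C\left[(\beta V)^{1/3}+\frac1p+\frac{q(s+\Delta+N)\log\sigma+k+\log(1/\delta)+\operatorname{KL}(Q\|Q^*)}{l}\right].
$$
*The same bound holds for $\mathbb E_Qv$, $\mathbb E_Q\hat v$ and $\mathbb E_Q\rho_k$.*

Condition (3) asks that the network be wide enough to contain $g$ and that the weight decay be small. The divergence term vanishes at equilibrium. Approximate sampling also suffices, since a divergence of $l/\operatorname{polylog}$ nats is harmless.

To interpret the bound, suppose that $g$ maps all samples of a class to one binary codeword, and that the source classes have distinct codewords. Then $V=0$ and we may take $\Delta=\sqrt s$. Take fixed depth, one bias per layer, $p\ge l$, and all other parameters polynomial in $l$. The theorem becomes
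$$
\mathbb E_{Q^*}\mathcal L_{k,n}(f)=\tilde O\Big(\frac{s+k}{l}\Big),
$$
already for $m=2$ and $n=1$. The width enters only logarithmically, so the trained network may have many more neurons than there are training samples.

Without shared biases, the bound requires the number of neurons to be small compared with $l$. The number of weights may still be nearly quadratic in $l$.

The next result shows that algorithms designed for few-shot learning cannot do substantially better in the worst case.

**Proposition 3.** *Let $J$ be an integer with $\lceil3\log_2l\rceil\le J\le l$. Consider any $m$ and any procedure that predicts a label from the source sample, the target samples and the query. There is a distribution $\mathcal D$ on which its expected two-way one-shot error is at least $J/(64l)$. Moreover, with probability at least $1-1/l$, there is a reference network with one hidden layer, $s=O(J\log l)$, $M,\Delta=O(\sqrt{\log l})$ and $V=0$.*

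The proof is in Appendix D.

## 5 Main Components of the Analysis

We state four lemmas and then deduce the theorems. Let $\alpha=\min\{\beta,2\}$.

### 5.1 From Fitting the Source Task to Labeling New Classes

For a fixed classifier, define
$$
a_c=\mathbb E\big[(h_c(x)h_c(x'))^{\alpha/2}\big],\qquad
\psi(f,W)=-\frac1l\sum_{c=1}^l\log(la_c).
$$
Let $U_c$ be the event that $h_c(x)>1/2$ and $h_c(x')>1/2$. On this event, both samples of a new class receive the source label $c$.

**Lemma 4.** *For every fixed $(f,W)$ we have $\psi\ge0$, and*
$$
\mathbb E_{\tilde S}\,e^{-\mathcal R}\le l^{-l}e^{-l\psi},\qquad
\mathbb E_{\tilde S}\,e^{-\mathcal R+l\hat v/2}\le l^{-l}e^{lv}.\tag{4}
$$
*Furthermore, with $\xi=8\psi/(\alpha-1)$,*
$$
\Pr[\text{no }U_c\text{ occurs}]+\sum_c\big(\Pr[U_c]-8/l\big)_+\le\xi.\tag{5}
$$

The proof is in Appendix A. By (4), a classifier with large $\psi$ is exponentially less likely to fit the source task. By (5), a classifier with small $\psi$ labels new classes consistently and spreads them over many labels.

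### 5.2 From Labels to Features

One head can ignore large within-class variation in the features, so a small value of $\psi(f,W)$ does not imply collapse. We show that collapse does follow when $\psi$ is small for a sufficiently large set of heads. Define
$$
\Psi(f)=-\log\mathbb E_{W\sim\pi}e^{-l\psi(f,W)}\ge0,\qquad
\varepsilon_f=\frac{\Psi(f)+1}{(\alpha-1)l}.
$$

**Lemma 5.** *Every feature map satisfies $v(f)\le C(\log l)^2\varepsilon_f$.*

**Lemma 6.** *Every feature map satisfies $\rho_k(f)\le C(\varepsilon_f+k\log l/l)$ for all $k$.*

Both lemmas are proved in Appendix B. We reveal the rows of the head in random order and rotate each toward an independent Gaussian vector. This preserves the Gaussian law of a row. If the features are not collapsed, however, rotated rows separate same-class pairs much more often than the original rows do. Such a discrepancy is exponentially unlikely under the prior.

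### 5.3 Bounding the Free Energy

**Lemma 7.** *There is an absolute constant $C_0$ with the following property. In the setting of Theorem 2, suppose that a reference network satisfies (3) with exponent $C_0$, and that*
$$
B_g:=L^{C_0}\Big[(\beta V)^{1/3}+\frac1p+\frac{q(s+\Delta+N)\log\sigma}{l}\Big]\le1.
$$
*Then $F(Q^*)\le lB_g$.*

This statement is deterministic and is proved in Appendix C. The difficulty is that losing even a constant number of nats per class would make Theorem 1 vacuous. In particular, we cannot afford to prescribe the rows of $W$. We prescribe only a narrow subnetwork and the biases, leave the last two weight matrices random, and use a correlation inequality to estimate the probability that all labels are correct.

### 5.4 Proofs of Theorems 1 and 2

We use the change-of-measure inequality
$$
\mathbb E_QY\le\operatorname{KL}(Q\|\pi)+\log\mathbb E_\pi e^Y.\tag{6}
$$
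By (4), and since $f$ and $W$ are independent under $\pi$,
$$
\mathbb E_{\tilde S}\mathbb E_\pi e^{l\log l-\mathcal R+\Psi(f)}\le1,\qquad
\mathbb E_{\tilde S}\mathbb E_\pi e^{l\log l-\mathcal R+l\hat v/2-lv}\le1.
$$
By Markov's inequality, with probability at least $1-\delta$ both inner expectations are at most $2/\delta$. On this event, (6) gives, for all $Q$,
$$
\mathbb E_Q\Psi(f)\le F(Q)+\log\frac2\delta,\qquad
\mathbb E_Q\hat v\le2\,\mathbb E_Qv+\frac2l\Big(F(Q)+\log\frac2\delta\Big).
$$
The first inequality says that $\mathbb E_Q\varepsilon_f\le\varepsilon(Q)$. Lemmas 5 and 6 now bound $\mathbb E_Qv$ and $\mathbb E_Q\rho_k$. The second inequality then bounds $\mathbb E_Q\hat v$, and (1) bounds the transfer error. This proves Theorem 1.

For Theorem 2, all four quantities to be bounded are at most $1$, so we may assume $B_g\le1$. Lemma 7 and (2) give $F(Q)\le lB_g+\operatorname{KL}(Q\|Q^*)$. We substitute this into Theorem 1. Since $L\ge\max\{3,\log l\}$, the remaining factors are absorbed into $L^C$. ∎

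## 6 Conclusions

We have shown that the free energy of a standard classification task controls few-shot transfer. For ReLU networks it is small at equilibrium whenever a small network can identify the classes. In this setting neural collapse is a consequence of training, on new classes as well as on the source data.

The results have three main limitations. They give no mixing time for Langevin dynamics and no guarantee for noiseless gradient descent. The logarithmic factors are large, so the bounds describe scaling with $l$ and do not predict benchmark accuracies. Finally, they do not explain transfer when no small network can approximately collapse the classes.

## Appendix A. Proof of Lemma 4

Since $h_c\le1$ and $\alpha\le\beta$, the AM–GM inequality over ordered pairs gives
$$
\prod_ih_c(x_{ci})^{\beta/m}\le\prod_ih_c(x_{ci})^{\alpha/m}\le\operatorname{Avg}_{i\ne j}\big(h_c(x_{ci})h_c(x_{cj})\big)^{\alpha/2}.
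$$
The right side has expectation $a_c$, and the classes are independent. Hence $\mathbb E_{\tilde S}e^{-\mathcal R}\le\prod_ca_c=l^{-l}e^{-l\psi}$.

By Cauchy–Schwarz, $\sum_c\sqrt{h_c(x)h_c(x')}\le1$. Therefore
$$
\sum_c(h_c(x)h_c(x'))^{\alpha/2}\le\max_c(h_c(x)h_c(x'))^{(\alpha-1)/2}\le1.\tag{7}
$$

Write $D(x,x')=\|\bar f(x)-\bar f(x')\|^2\in[0,4]$. Then $\mathbb ED=2v$, $e^{D/4}\le1+D/2$, and $\operatorname{Var}_{\bar f}(\tilde S_c)\le\frac12\operatorname{Avg}_{i\neq j}D(x_{ci},x_{cj})$. The same AM–GM argument gives
$$
\mathbb E_{\tilde S}e^{-\mathcal R+l\hat v/2}\le\prod_ca_c',\qquad a_c'=\mathbb E\big[(h_c(x)h_c(x'))^{\alpha/2}(1+D/2)\big].
$$
By (7), $\sum_ca_c'\le1+v$. So the product is at most $((1+v)/l)^l$, which completes the proof of (4).

Next, write $\psi=\psi_1+\psi_2$, where
$$
\psi_1=1-\sum_ca_c\ge0,\qquad \psi_2=\frac1l\sum_c\big(la_c-1-\log(la_c)\big)\ge0.
$$
If no $U_c$ occurs, the left side of (7) is at most $2^{-(\alpha-1)/2}\le1-(\alpha-1)/4$. This event therefore has probability at most $4\psi_1/(\alpha-1)$.

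Also, $\Pr[U_c]\le4a_c$, and $y-1-\log y\ge(y-2)_+/2$ for all $y>0$. Thus $\sum_c(\Pr[U_c]-8/l)_+\le8\psi_2$. Adding the two estimates proves (5). ∎

## Appendix B. Proofs of Lemmas 5 and 6

### B.1 Common Tools

Fix $f$. Replacing $(f,W)$ by $(\sigma f,W/\sigma)$, we may assume that the rows are standard Gaussian under $\pi$. Let $\nu$ be the law on heads with density $e^{\Psi-l\psi}$ relative to $\pi$. Then $\operatorname{KL}(\nu\|\pi)+l\,\mathbb E_\nu\psi=\Psi$. Together with (6), this gives
$$
\mathbb E_\nu\xi\le8\varepsilon_f,\qquad \mathbb E_\nu Y\le\Psi+\log\mathbb E_\pi e^Y\quad\text{for bounded }Y.\tag{8}
$$
We also have $1/l\le\varepsilon_f$ and $\Psi\le l\varepsilon_f$. Put $T=\sqrt{8\log l}$, so that $r=1/(4T^2)$.

**Regular rows.** Each proof will declare certain vectors $w$ *irregular*. The set of such vectors will not depend on $W$ and will have Gaussian measure at most $4/l^2$. If $I$ is the number of irregular rows, then $\mathbb E_\pi e^I\le C$, so (8) gives $\mathbb E_\nu I\le Cl\varepsilon_f$. By (5), for every $W$ and every event $E'$ concerning $(x,x')$,
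$$
\sum_{c:\,w_c\text{ regular}}\min\Big\{1,\frac l8\Pr[E'\cap U_c]\Big\}\ge\frac l8\big(\Pr[E']-\xi\big)-I.\tag{9}
$$
On $U_c$, both $f(x)$ and $f(x')$ are nonzero, and row $c$ has the strictly largest score at both points.

**A sequential comparison.** For $j\in[l]$, let $\varphi_j(\mathcal W,w)\in[0,1]$ be a function of a list $\mathcal W$ of $j-1$ rows and one further row $w$. Let $G$ be a standard Gaussian vector and $\omega$ an independent angle with a fixed law. Set
$$
\tilde\varphi_j(\mathcal W,w)=\mathbb E_{G,\omega}\,\varphi_j(\mathcal W,w\cos\omega+G\sin\omega).
$$
Arrange the rows of $W$ in a uniformly random order, and evaluate $\varphi_j$ and $\tilde\varphi_j$ at the $j$th row and its predecessors. Let $Y(W)$ and $\tilde Y(W)$ be the expectations of $\sum_j\varphi_j$ and $\sum_j\tilde\varphi_j$ over the order. We claim that
$$
\mathbb E_\nu\tilde Y\le3\,\mathbb E_\nu Y+3\Psi.\tag{10}
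$$

To prove this, fix an order. Under $\pi$, the variables $\varphi_j$ and $\tilde\varphi_j$ have the same conditional mean given the earlier rows, because rotation preserves the Gaussian law. For $y,\tilde y\in[0,1]$,
$$
e^{\tilde y/3-y}\le(1+\tilde y/2)(1-y/2)\le1+(\tilde y-y)/2.
$$
Successive conditioning gives $\mathbb E_\pi\exp\sum_j(\tilde\varphi_j/3-\varphi_j)\le1$. Jensen's inequality over the order then gives $\mathbb E_\pi e^{\tilde Y/3-Y}\le1$, and (10) follows from (8).

### B.2 Proof of Lemma 5

Fix $\vartheta\in(0,2]$ and let $E=\{\|\bar f(x)-\bar f(x')\|>\vartheta\}$. We will prove
$$
\Pr[E]\le CT^2\varepsilon_f/\vartheta^2.\tag{11}
$$
This suffices, because integrating the tail gives
$$
2v(f)\le\frac1l+\int_{l^{-1/2}}^2\frac{2CT^2\varepsilon_f}{\vartheta}\,d\vartheta\le C(\log l)^2\varepsilon_f.
$$
Let $\omega$ be uniform on $(-\pi,\pi)$, and put $\zeta=\vartheta/(108T)$.

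**(A) Rotation separates distant points.** Let $z,z'$ be unit vectors with $\|z-z'\|\ge\vartheta$. Suppose that $0\le t<w\cdot z\le T$ and $0\le t'<w\cdot z'\le T$, and let $\tilde w=w\cos\omega+G\sin\omega$. We claim that, with probability at least $\zeta$, exactly one of $\tilde w\cdot z>t$ and $\tilde w\cdot z'>t'$ holds.

Given $G$, the angles satisfying the first inequality form an interval. It contains $0$, has length at most $\pi$, and is centered at $\omega_0=\arctan(G\cdot z/w\cdot z)$. Define $\omega_0'$ in the same way. Since both intervals contain $0$, their symmetric difference has length at least $2|\omega_0-\omega_0'|$. The probability in question is therefore at least $\mathbb E|\omega_0-\omega_0'|/\pi$.

Plackett's identity (1954) states that the derivative of a standard bivariate normal orthant probability with respect to the correlation is the density at the corner. For $|y|\le1$ it gives
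$$
\Pr[G\cdot z>y\ge G\cdot z']=\frac1{2\pi}\int_0^{\angle(z,z')}e^{-y^2/(1+\cos u)}\,du\ge\frac{\vartheta}{4\pi e},
$$
where we restricted the integral to $[0,\vartheta/2]$. Now let $y,y'\in[-1,1]$. Applying this bound at $\min\{y,y'\}$, and exchanging $z$ and $z'$ if necessary, shows that exactly one of $G\cdot z>y$ and $G\cdot z'>y'$ holds with probability at least $\vartheta/(4\pi e)$.

The inequality $\omega_0>u$ is equivalent to $G\cdot z>(w\cdot z)\tan u$. For $|u|\le1/(2T)$, this threshold lies in $[-1,1]$. Hence
$$
\mathbb E|\omega_0-\omega_0'|\ge\int_{|u|\le 1/(2T)}\Pr\big[\text{exactly one of }\omega_0,\omega_0'\text{ exceeds }u\big]\,du\ge\frac{\vartheta}{4\pi eT}.
$$
The claim follows because $4\pi^2e<108$.

**(B) The test functions.** If $\zeta l<48$, then $\zeta^2\le48/l$ and (11) is immediate. Otherwise, choose an integer $K$ such that $\kappa=K/l\in[\zeta/48,\zeta/24]$.

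Given the earlier rows $\mathcal W$, say that $w$ *captures* $x$ if $w\cdot\bar f(x)$ is positive and exceeds $w'\cdot\bar f(x)$ for every $w'\in\mathcal W$. Say that $w$ *splits* $(x,x')$ if it captures exactly one of the two points. Set $\varphi_j=0$ for $j\le l-K$. For the last $K$ positions, set
$$
\varphi_j(\mathcal W,w)=\min\Big\{1,\frac l8\Pr[E\text{ holds and }w\text{ splits }(x,x')]\Big\}.
$$

Call $w$ irregular if $\Pr_x[|w\cdot\bar f(x)|>T]>l^{-2}$. By Markov's inequality, this has Gaussian probability at most $2l^2e^{-T^2/2}=2l^{-2}$. Let $X_1$ be the set of points where some regular row has $|w_c\cdot\bar f(x)|>T$. Then $\Pr[x\in X_1]\le1/l$.

Let $X_0$ be the set of points where $f(x)\ne0$ and no row has a positive score, and put $u_0=\Pr[x\in X_0]$. We have $\mathbb E_\pi u_0\le2^{-l}$, and convexity gives $2^{lu_0}\le1+2^lu_0$. Hence (8) yields $\mathbb E_\nu u_0\le C\varepsilon_f$.

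**(C) The original rows rarely split pairs.** Fix $W$ and a pair. A splitting row sets a strict record for the score at $x$ or at $x'$. At a given point, a position $j>l-K$ sets a strict record with probability at most $1/j\le2/l$. This remains true conditionally on the set of rows in the first $j$ positions. Thus the expected number of splits in the last $K$ positions is at most $4\kappa$.

Suppose in addition that the pair lies in $U_c$ and that neither point lies in $X_0$. Then row $c$ captures both points when it arrives, and no later row captures either. A split at position $j$ therefore requires row $c$ to be absent from the first $j$ positions. This has probability at most $\kappa$, so the expected number of splits is at most $4\kappa^2$.

By (5), the remaining pairs have probability at most $\xi+2u_0$. Consequently,
$$
Y\le\frac{\kappa l}{2}\big(\kappa\Pr[E]+\xi+2u_0\big).
$$

**(D) The rotated rows often split pairs.** Let $E'$ consist of the pairs in $E$ with neither point in $X_0\cup X_1$. Fix a regular row $w_c$ and any list of other rows as its predecessors. For each pair in $E'\cap U_c$, part (A) shows that the rotation of $w_c$ splits the pair with probability at least $\zeta$.

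Since $\min\{1,ay\}\ge y\min\{1,a\}$ for $a\ge0$ and $y\in[0,1]$, this row contributes at least $\zeta\min\{1,\frac l8\Pr[E'\cap U_c]\}$ whenever it occupies one of the last $K$ positions. That happens with probability $\kappa$. By (9),
$$
\tilde Y\ge\kappa\zeta\Big[\frac l8\Big(\Pr[E]-2u_0-\frac2l-\xi\Big)-I\Big].
$$

Substituting (C) and (D) into (10) gives
$$
\kappa l\Big(\frac\zeta8-\frac{3\kappa}2\Big)\Pr[E]\le Cl\varepsilon_f.
$$
The left side is at least $l\zeta^2\Pr[E]/768$, which proves (11). ∎

### B.3 Proof of Lemma 6

We may assume $k\le l$. Fix $z_1,\dots,z_k$ in the unit ball. Let $z(x)$ be a closest one to $\bar f(x)$, and let $E=\{\|\bar f(x)-z(x)\|<r\}$.

Call $w$ irregular if $\max_i|w\cdot z_i|>T$, or if
$$
\Pr_x\big[E\text{ holds and }|w\cdot(\bar f(x)-z(x))|>rT\big]>l^{-2}.
$$
This has Gaussian probability at most $2kl^{-4}+2l^{-2}\le4l^{-2}$. Let $E'\subseteq E$ be the event that, in addition, every regular row satisfies $|w_c\cdot(\bar f(x)-z(x))|\le rT$. Then $\Pr[E']\ge\Pr[E]-1/l$.

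Take the fixed angle $\omega=1/T$. Let $\varphi_j(\mathcal W,w)$ be the indicator that, for some $i$, the score $w\cdot z_i$ exceeds $w'\cdot z_i$ for all regular $w'\in\mathcal W$. A random ordering of at most $l$ numbers has at most $1+\log l$ strict records in expectation. Therefore
$$
Y\le I+k(1+\log l).
$$

Suppose that $w_c$ is regular and $\Pr[E'\cap U_c]>0$. Choose a pair in this event and put $z=z(x)$. Row $c$ has the largest score at $x$, so every regular row $w'$ satisfies
$$
w'\cdot z\le w_c\cdot z+2rT=w_c\cdot z+\frac1{2T}.
$$
Since $|w_c\cdot z|\le T$, the rotated row has score at $z$ at least
$$
w_c\cdot z-\frac1{2T}+\sin(1/T)\,G\cdot z.
$$
We have $\|z\|\ge1-r\ge0.95$ and $\sin(1/T)\ge0.96/T$. So the rotated row beats every regular row whenever $G\cdot z/\|z\|>1.1$, an event of probability greater than $1/8$. By (9),
$$
\tilde Y\ge\frac18\Big[\frac l8\Big(\Pr[E]-\frac1l-\xi\Big)-I\Big].
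$$
Now (10) gives $\Pr[E]\le C(\varepsilon_f+k\log l/l)$. Taking the supremum over the centers completes the proof. ∎

## Appendix C. Proof of Lemma 7

By (2), it suffices to find a set of parameters with small training loss and prior probability close to $l^{-l}$.

The assumption $B_g\le1$ gives $p\ge L^{C_0}$ and $l\ge L^{C_0}(s+\Delta+q)$. Since $L\ge\max\{3,\log l\}$, it also gives $L\ge C_0$. We may therefore treat $L$ as larger than any fixed constant. Set
$$
\gamma=L^{-2},\qquad b=\lceil L^{10}\rceil,\qquad D=L^{13},\qquad \eta=(\beta V)^{1/3}+\frac1l\le L^{-2},\qquad\lambda=\frac{8L}\eta.
$$
Let $\mathcal Y$ consist of all centers $\mu_c$ and all outputs $g(x_{ci})$, so that $|\mathcal Y|\le e^L$. For the standard normal density $\phi$ and distribution function $\Phi$, we use
$$
\frac{\phi(t)}{t+1}\le1-\Phi(t)\le e^{-t^2/2}\qquad(t\ge0).\tag{12}
$$
Steps (A) and (B) adapt random periodic features (Rahimi and Recht, 2007) and sparse random expansions (Dasgupta and Tosh, 2020).

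**(A) A short, nearly orthogonal code.** Let $\chi(t)=(1-\operatorname{dist}(t,\mathbb Z)/\gamma)_+$. For $j\in[b]$, independently draw $\omega_j\sim\mathcal N(0,LI)$ and a uniform phase $\varphi_j\in[0,1]$. Define
$$
u(y)_j=\frac{\chi(\omega_j\cdot y+\varphi_j)}{\sqrt{2\gamma b/3}}.
$$
Over one period, $\chi$ has mean $\gamma$ and mean square $2\gamma/3$. If $\|y-y'\|\ge1$, its Fourier expansion gives
$$
\mathbb E\big[\chi(\omega_j\cdot y+\varphi_j)\chi(\omega_j\cdot y'+\varphi_j)\big]=\sum_{i\in\mathbb Z}|\hat\chi(i)|^2e^{-2\pi^2i^2L\|y-y'\|^2}\le\gamma^2+e^{-L}\le2\gamma^2.
$$
For any $y,y'$, Hoeffding's inequality shows that the average of these $b$ products is within $\gamma^2$ of its mean, except with probability $2e^{-2L^2}$. Also, $|\omega_j\cdot y|\le L^2\|y\|$ except with probability $2e^{-L^3/2}$.

By a union bound, we can fix a draw for which the first estimate holds for all pairs in $\mathcal Y$, and the second holds for all elements of $\mathcal Y$, their differences, and the coordinate vectors. Then, for $y,y'\in\mathcal Y$ and $c\ne i$,
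$$
\big|\|u(y)\|^2-1\big|\le2\gamma,\qquad u(\mu_c)\cdot u(\mu_i)\le5\gamma,\qquad\|u(y)-u(y')\|\le2L^5\min\{1,\|y-y'\|\}.\tag{13}
$$

**(B) A random sparse layer.** Define $\tau>0$ by $pe^{-\tau^2/2}=D$, so that $\tau^2\le2L$. For a standard Gaussian matrix $A\in\mathbb R^{p\times b}$, put $Z(y)=(Au(y)-\tau\mathbf 1)_+$. Let $\mathcal S_c$ be the support of $Z(\mu_c)$, and let $o_{ci}=|\mathcal S_c\cap\mathcal S_i|$. With probability at least $1/2$, the following all hold:

1. $\|Ay\|_\infty\le L\|y\|/2$ whenever $y$ is a coordinate vector, an element of $u(\mathcal Y)$, or a difference of two elements of $u(\mathcal Y)$.
2. For each $y\in\mathcal Y$, the vector $Z(y)$ has at most $4D$ nonzero entries.
3. $\|Z(\mu_c)\|\ge L^5$ for every $c$.
4. $o_{ci}\le L$ for all $c\ne i$, and $\sum_{c\neq i}o_{ci}\le8l^2D^2/p$.

Property 1 follows from (12) and a union bound.

For property 2, each entry is positive with probability at most $e^{-\tau^2/(2+4\gamma)}\le2D/p$. The Chernoff bound gives failure probability at most $e^{-2D/3}$ for each $y$.

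For property 3, note that $(\tau+1/L)^2/\|u(\mu_c)\|^2\le\tau^2+1$. By (12), each entry exceeds $1/L$ with probability at least $2D/(pL)$. Except with probability $e^{-D/(4L)}$, at least $D/L$ entries do so, and then $\|Z(\mu_c)\|^2\ge D/L^3=L^{10}$.

For property 4, (13) gives $\|u(\mu_c)+u(\mu_i)\|^2\le2(1+7\gamma)$. A coordinate therefore lies in both supports with probability at most $e^{-\tau^2/(1+7\gamma)}\le2D^2/p^2$. Thus $o_{ci}$ is binomial with mean at most $2D^2/p\le e^{-3}$, and $\Pr[o_{ci}\ge L]\le e^{-3L}$. By Markov's inequality, the bound on the sum fails with probability at most $1/4$. All the other failure probabilities sum to less than $1/4$.

**(C) A random head labels the centers correctly.** Fix such a matrix $A$, and let $W\in\mathbb R^{l\times p}$ be standard Gaussian. The unit vectors $z_c=Z(\mu_c)/\|Z(\mu_c)\|$ have entries in $[0,L^{-4}]$. Let $\mathcal B$ be the event that all $|W_{cj}|\le L$. We claim that
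$$
\Pr\big[\mathcal B,\ \text{and }w_i\cdot z_i\ge w_c\cdot z_i+\eta\text{ for all }c\ne i\big]\ge\frac14\,l^{-l}\exp\Big(-8L\eta l-\frac{64L^{24}l}{p}\Big).\tag{14}
$$

Put $e_{ci}=\eta+L^{-3}o_{ci}\le2L^{-2}$, and define
$$
H_i=\Big\{\sum_{j\notin\mathcal S_c}W_{cj}z_{ij}+e_{ci}\le\sum_{j\in\mathcal S_i}W_{ij}z_{ij}\ \text{ for all }c\ne i\Big\}.
$$
On $\mathcal B$, the terms of $w_c\cdot z_i$ omitted on the left sum to at most $L^{-3}o_{ci}$. So $\mathcal B\cap\bigcap_iH_i$ implies the event in (14).

Every $H_i$ is nondecreasing in the entries $W_{cj}$ with $j\in\mathcal S_c$, and nonincreasing in all the other entries. The entries remain independent conditionally on $\mathcal B$. Harris's inequality (1960) states that increasing events of independent real random variables are positively correlated. After reversing the signs of the second group of entries, it gives
$$
\Pr\Big[\bigcap_iH_i\ \Big|\ \mathcal B\Big]\ge\prod_i\Pr[H_i\mid\mathcal B].
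$$

Without conditioning, the $l$ sums that appear in $H_i$ are independent centered Gaussians. The sum on the right has variance $1$, and the others have variance at most $1$. Hence
$$
\Pr[H_i]\ge\int_1^L\phi(t)\prod_{c\ne i}\Phi(t-e_{ci})\,dt.
$$
On $[0,L]$, the logarithmic derivative of $-\log\Phi$ has absolute value at most $\phi/(\Phi(1-\Phi))$, which is at most $4L$ by (12). Since $4Le_{ci}\le1$, it follows that $\Phi(t-e_{ci})\ge\Phi(t)^{1+8Le_{ci}}$ on $[1,L]$. With $l_i=l+8L\sum_{c\ne i}e_{ci}\le2l$, we obtain
$$
\Pr[H_i]\ge\frac{\Phi(L)^{l_i}-\Phi(1)^{l_i}}{l_i}\ge\frac{1-1/(4l)}{l_i}.
$$
Since $\Pr[\mathcal B^c]\le2lpe^{-L^2/2}\le1/(8l^2)$, this gives $\Pr[H_i\mid\mathcal B]\ge(1-1/(2l))/l_i$. The probability in (14) is therefore at least
$$
\frac14\prod_i\frac1{l_i}\ge\frac14\,l^{-l}\exp\Big(-\frac{8L}l\sum_{c\neq i}e_{ci}\Big).
$$
Property 4 now proves (14).

**(D) The training loss.** Suppose that $W$ lies in the event in (14). By (13) and properties 1 and 2,
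$$
\delta_{ci}:=\big\|W\big(Z(g(x_{ci}))-Z(\mu_c)\big)\big\|_\infty\le8L^{20}\min\{1,\|g(x_{ci})-\mu_c\|\}.
$$
Consider any classifier whose logits on the source inputs differ from $\lambda WZ(g(x))$ by at most $1$ in each coordinate. Its loss at $x_{ci}$ is at most
$$
\log\big(1+le^{2-\lambda\eta+2\lambda\delta_{ci}}\big)\le\frac1{\beta l}+\lambda\Big(2\delta_{ci}-\frac\eta2\Big)_+\le\frac1{\beta l}+\frac{2\lambda\delta_{ci}^2}\eta.
$$
The first inequality uses $le^{2-\lambda\eta/2}\le1/(\beta l)$. Summing over the samples and using $\beta V\le\eta^3$ gives
$$
\mathcal R\le1+\frac{1024L^{41}l\beta V}{\eta^2}\le1+L^{42}l\eta.\tag{15}
$$

**(E) Computing the code with a narrow network.** Put $J=\lceil L^2\Delta\rceil$. We construct $q-1$ ReLU layers whose output on the source inputs is $(\lambda/\sigma^2)u(g(x))$.

The first layers are the hidden layers of $g$. The next layer computes
$$
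t_j=\omega_j\cdot g(x)+\varphi_j+J\in[0,2J+1],\qquad j\in[b].
$$
These values are copied forward to layer $q-3$. Layer $q-2$ computes $(t_j-i/2)_+$ for $0\le i\le4J+1$. On $[0,2J+1]$,
$$
\operatorname{dist}(t,\mathbb Z)=t_++2\sum_{i=1}^{4J+1}(-1)^i(t-i/2)_+,
$$
so layer $q-1$ can compute the required output.

In each of layers $1,\dots,q-2$, add a unit equal to $1$. Implement all biases as weights from these units or from the constant input. Divide the other activations in these layers by $Ml^2$, and compensate in layer $q-1$. The activation vectors in layers $0,\dots,q-2$ now have entries at most $1$ in absolute value and norm at most $2$.

All weights have absolute value at most $Ml^3\le\sigma$. The widths are at most $\operatorname{width}(g)+L^{13}\Delta$. The number of weights, including zeros, is
$$
S\le2s+(b+1)s+q(b+1)^2+2(b+1)L^{13}\Delta\le L^{24}(s+q+\Delta)\le l.
$$

**(F) The prior probability of the narrow network.** By (3), we can designate units of the trained architecture to carry this network. We assign target values to the $S$ weights of this subnetwork and to all $N$ biases:

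- Every bias below layer $q$ has target $-\sigma L$.
- The designated weights have the values from (E), with $\sigma L$ added to each weight from a constant unit or the constant input.
- Every bias in layer $q$ has target $-\lambda\tau/\sigma$.

These targets respect any sharing of biases within layers, and have absolute value at most $2\sigma L$. Require each of the $S+N$ parameters to lie within $\epsilon_0=\sigma^{-3q-3}/p$ of its target. These requirements are independent, and each has probability at least
$$
(\epsilon_0/\sigma)e^{-3L^2}\ge\exp(-L^3q\log\sigma).
$$

First evaluate the designated subnetwork alone. Let $E_j$ be its largest activation error in layer $j$ on the source inputs. Then $E_0=0$ and
$$
E_j\le l(2\sigma L+1)E_{j-1}+(l+1)\epsilon_0\le\sigma^2(E_{j-1}+\epsilon_0).
$$
Thus $E_j\le\sigma^{3j}\epsilon_0\le\sigma^{-6}/p$ for $j<q$. In particular, the activation vectors in layers $0,\dots,q-2$ have norm at most $3$.

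Now consider an undesignated unit below layer $q$ and a source input. Conditionally on the prescribed parameters, the signal it receives from the preceding designated units (or from $z^0$) is a centered Gaussian with variance at most $9\sigma^2$. Its bias is at most $-\sigma L/2$. Their sum is positive with probability at most $e^{-L^2/72}$.

There are at most $e^L$ combinations of a unit and an input. So with conditional probability at least $1/2$, none of these sums is positive. By induction over the layers, all undesignated units below layer $q$ then vanish on $\tilde S$.

**Combining the steps.** Write the weights from the designated units of layer $q-1$ to layer $q$ as $\sigma A$, and the head as $\sigma W$. These matrices are independent of the events in (F). Require that $A$ satisfy (B) and that $W$ lie in the event in (14).

At the target values, the features equal $(\lambda/\sigma)Z(g(x))$ and the logits equal $\lambda WZ(g(x))$. The perturbation in (F) changes each logit by at most
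$$
\sigma Lp\,\big(\sigma Lb\,\sigma^{-6}/p+\epsilon_0\big)\le1.
$$
Hence (15) applies. Multiplying the probabilities from (B), (C) and (F), and using (2), we obtain
$$
F(Q^*)\le(S+N)L^3q\log\sigma+\log16+8L\eta l+\frac{64L^{24}l}p+1+L^{42}l\eta.
$$
Since $N\ge q$, the right side is at most $lB_g$ for sufficiently large $C_0$. ∎

## Appendix D. Proof of Proposition 3

Let $b=\lceil3\log_2l\rceil$. Draw independent uniform keys $\kappa_1,\dots,\kappa_J\in\{0,1\}^b$, and put $\kappa_0=0$. Let $e_1,\dots,e_J$ be the coordinate vectors of $\mathbb R^J$, and put $e_0=0$.

Given the keys, generate a class as follows. Choose each type $i\in[J]$ with probability $1/(2l)$, and type $0$ with the remaining probability, which is at least $1/2$. Independently choose a uniform codeword $y\in\{0,1\}^b$. A sample from the class is equally likely to be its *plain* point $(e_0,y)$ or its *keyed* point $(e_i,y\oplus\kappa_i)$. All inputs are divided by $\sqrt{b+1}$ to place them in the unit ball.

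Before this scaling, the coordinatewise map $(a,y')\mapsto|y'-\sum_ia_i\kappa_i|$ recovers the codeword from either point. It can be computed with $2b$ hidden ReLU units and $O(Jb)$ parameters, and we may take $M=\Delta=\sqrt{b+1}$. The $l$ source codewords are distinct with probability at least $1-1/l$. In that case they are valid centers, and $V=0$.

Consider the event that all of the following hold:

- The query's class has a nonzero type that is absent from the source task.
- The query is keyed, and the labeled example of its class is plain.
- The other target class has type $0$.

This event has probability at least
$$
\frac J{2l}\Big(1-\frac1{2l}\Big)^l\cdot\frac14\cdot\frac12\ge\frac J{32l}.
$$
On this event, the query is masked by a uniform key that appears nowhere else in the data. The observations are therefore independent of the correct label, and every procedure errs with conditional probability $1/2$. The error averaged over the keys is at least $J/(64l)$, so some fixed choice of keys attains this bound. ∎
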